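\documentclass[aps,onecolumn,notitlepage,nofootinbib,prx,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{float}
\makeatletter
\let\newfloat\newfloat@ltx
\makeatother
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{\lvert#1\rangle}
\newcommand{\bra}[1]{\langle#1\rvert}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\ev}[1]{\langle#1\rangle}
\newcommand{\snorm}[1]{\|#1\|_{\mathrm{stab}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\SetKwInput{KwInput}{Input}

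\begin{document}

\title{Classical feedback simulates every Clifford-invariant\\ measurement of a pure state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard tests of stabilizer structure and magic measure several copies of a state jointly and are invariant under the Clifford group. We show that, on pure states, all such measurements can be simulated without quantum memory at a cost linear in the number of qubits. From $n(2^t/\eps)^{O(1)}$ copies of an arbitrary pure $n$-qubit state, measured one at a time in adaptively chosen stabilizer bases, we obtain a classical description that predicts every Clifford-invariant joint measurement on $t$ registers to total variation distance $\eps$. Each register may hold a copy of the state or a stabilizer state chosen after the data are taken. In particular, every Clifford-invariant property of pure states that is testable with constantly many copies is testable with $O(n)$ single-copy measurements. For the full prediction guarantee, linear growth in $n$, exponential growth in $t\le n$, adaptivity, and purity are each necessary. The proof rests on a continuity bound for invariant measurements, which also shows that the Clifford orbit of any pure state with stabilizer entropy at least $8(t+2+\log_2(1/\eps))$ is an $\eps$-approximate state $t$-design in trace distance. Our bounds concern the number of copies; the classical processing is not efficient.
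\end{abstract}
\maketitle

\section{Introduction}

Whether a state is a stabilizer state, how close it is to one, and how much magic it contains are questions whose answers do not change under a Clifford circuit. The measurements that answer them share this symmetry: they act jointly on $t$ copies and commute with $C^{\otimes t}$ for every Clifford unitary $C$. Examples are the six-copy stabilizer test~\cite{GNW21}, its tolerant versions~\cite{GIKL24,AD24,BvDH25}, and measurements of stabilizer entropies and their generalizations~\cite{LOH22,HLK24,BL25}. These are a few elements of the Clifford commutant, an algebra whose dimension grows as $2^{\Theta(t^2)}$~\cite{GNW21,BELMO25}. To implement them, one has to hold more than one copy of the state at a time.

In general, giving up quantum memory can increase the number of copies exponentially in the number $n$ of qubits~\cite{CCHL21}. Several stabilizer problems have turned out to be exceptions. Stabilizer testing takes $\Theta(n)$ single copies~\cite{HH25,AS26}, and states with few non-Clifford gates can be learned from polynomially many~\cite{CLL24,GIKL25}. Recently, Bittel, Eisert, Gong, Mele, and Schatzki~\cite{BEGMS26} showed that adaptive single-copy measurements learn a stabilizer state from $O(n)$ copies, matching Bell sampling~\cite{Mon17}, whereas non-adaptive ones need $\Omega(n^2)$~\cite{ABDY23}. Their algorithm extends to inputs with stabilizer fidelity above $\sqrt{2/3}$ and to pure inputs of small stabilizer nullity. They end by asking when classical feedback can stand in for coherent access to many copies.

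Each of these results treats one task with an algorithm designed for it. They suggest a question about all tasks with the same symmetry:
\begin{quote}
\emph{Can single-copy measurements reproduce every Clifford-invariant joint measurement,\\ with an overhead that is only linear in $n$?}
\end{quote}

For pure states, we show that they can. A single adaptive protocol uses $n(2^t/\eps)^{O(1)}$ copies and outputs a classical description of a surrogate state. With high probability, no Clifford-invariant measurement on $t$ registers distinguishes the surrogate from the input with advantage greater than $\eps$. This remains true if some registers hold reference stabilizer states, which may be chosen after the protocol has finished. Purity is the only assumption on the input.

The theorem determines how much quantum memory can help on invariant tasks. For pure states and constant accuracy, it saves at most a factor $O(n)$ when $t$ is constant, and at most a polynomial factor when $t=O(\log n)$. Both statements are tight: one six-copy measurement needs $\Omega(n)$ single copies, and for $t=\omega(\log n)$ some $t$-copy measurement needs superpolynomially many. When reference states are allowed, the cost for fixed $t\ge2$ and small constant error is $\Theta(n)$ with adaptivity and $\Theta(n^2)$ without it.

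The proof has two parts. The first shows that invariant measurements are insensitive to everything except the overlaps of the input with stabilizer states. Suppose that we rotate a state along a direction $h$ that has small overlap with every stabilizer state. We add correction terms to the generator of this rotation so that it becomes a linear combination of operators $C^{\otimes t}$. The corrected generator commutes with every invariant measurement, and the corrections are small by the inverse theorem for the Gowers $U^3$ norm~\cite{BvDH25,ABD24,MT24}. The argument never expands the measurement in a basis of the commutant, which is why it loses a factor $2^t$ rather than $2^{O(t^2)}$.

The second part learns all those overlaps from $O(n)$ copies. There are $2^{\Theta(n^2)}$ of them, so classical shadows~\cite{HKP20} would need order $n^2$ copies. The feedback loop of Ref.~\cite{BEGMS26} does not apply directly, because its progress guarantee fails when most of the weight of the input lies elsewhere. We first sample Pauli operators with large expectation values and assemble them into filters. For each large stabilizer component, one of the filters leaves a state that lies almost entirely in a small stabilizer code close to that component. The loop can then be run on the outcomes that pass the filter.

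The first part also improves the known connection between magic and designs. Bittel and Leone~\cite{BL25} proved that stabilizer entropy of order $t^2+\log(1/\eps)$ makes the Clifford orbit of a pure state an $\eps$-approximate $t$-design. We reduce this to order $t+\log(1/\eps)$. A linear dependence on $t$ has also been obtained for the $T$-count of a particular construction of unitary designs~\cite{UD26}; our bound is for state designs and holds for every pure fiducial state.

We draw on several earlier ideas. The feedback update, its behavior on stabilizer codes, and its analysis by a drift argument come from Ref.~\cite{BEGMS26}. Measuring many copies in one random stabilizer basis is the primitive of Refs.~\cite{CLL24,GIKL25,HH25}. Postselecting on Pauli operators to raise the fidelity is the idea behind stabilizer bootstrapping~\cite{CGYZ25}, which uses two-copy measurements. Entangled measurements are also used to decompose a state efficiently into stabilizer states and a remainder~\cite{ADGG26}. The closest precursor of our continuity bound is the result of Ref.~\cite{BL25} that the stabilizer purity bounds all generalized stabilizer purities. The overall plan resembles the use of regularity and counting lemmas for dense graphs~\cite{FK99}. We know of no earlier simulation, with overhead polynomial in $n$, that covers all invariant measurements.

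All our bounds are on the number of copies. The exponents hidden in $O(1)$ are large, and the classical processing takes at least exponential time.

\subsubsection{Conventions}
We write $d=2^n$, and $\log$ is taken to base two. A label $a\in\F^{2n}$ specifies a Hermitian Pauli operator $W_a$, and $W_aW_b=(-1)^{[a,b]}W_bW_a$. We set $\ev a_\rho=\tr(W_a\rho)$, so that $\sum_a\ev a_\rho^2\le d$. A \emph{code} of an isotropic subspace $G$ is a joint eigenspace of the $W_a$ with $a\in G$. The \emph{weight} of $\rho$ on a subspace or its projector $Q$ is $\tr(Q\rho)$.

The joint eigenvectors of a Lagrangian subspace $M$ are stabilizer states and form the \emph{basis $M$}. A measurement in this basis is a Clifford circuit followed by computational-basis readout. Lagrangians carry the metric $\dist(L,M)=n-\dim(L\cap M)$. A stabilizer state $\phi$ with unsigned stabilizer space $L_\phi$ is a superposition of exactly $2^{\dist(L_\phi,M)}$ vectors of the basis $M$, with amplitudes of equal modulus.

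For a vector $f$, define
\begin{equation}
\snorm f:=\max_{\phi\text{ stabilizer}}|\ip\phi f|,
\qquad
P_4(f):=\frac1d\sum_a\bra fW_a\ket f^4 .
\end{equation}
The function $P_4^{1/8}$ is a multiple of the Gowers $U^3$ norm, and so is a norm~\cite{Gow01,AD24}. For a unit vector, $1/d\le P_4\le1$, and $M_2=-\log P_4$ is the stabilizer R\'enyi entropy. Every unit vector $h$ satisfies
\begin{equation}
\label{eq:inverse}
\snorm h\le P_4(h)^{1/8}\le c_0\snorm h^{\kappa}
\end{equation}
for universal constants $c_0,\kappa>0$. The first inequality is H\"older's inequality applied to $|\ip\phi h|^2=d^{-1}\sum_{a\in L_\phi}\pm\ev a_h$. The second is the polynomial inverse theorem~\cite{BvDH25,ABD24,MT24}, which relies on the proof of Marton's conjecture~\cite{GGMT25}. Proposition~12 and Theorem~22 of Ref.~\cite{BvDH25} give it with $\kappa=1/896$.

We also use classical shadows~\cite{HKP20}: given $J$ observables of Hilbert--Schmidt norm at most one, $O(\eps^{-2}\log(J/\delta))$ measurements in random stabilizer bases estimate all their expectation values to within $\eps$, with probability at least $1-\delta$.

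\section{Simulating invariant measurements}

An \emph{invariant test on $t$ registers} consists of two things. The first is a POVM on $t$ registers of $n$ qubits whose elements commute with $C^{\otimes t}$ for every Clifford unitary $C$. The second is an assignment, to each register, of either the input state or a fixed stabilizer state, which we call a \emph{reference}. We write $\mathcal T(\psi)$ for the outcome distribution of a test $\mathcal T$ on the input $\psi$. The POVM need not be efficient or built from stabilizer operations.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $n,t\ge1$ and $0<\eps,\delta\le1/2$. There is a protocol that measures
\[
N\le n\,(2^t/\eps)^{O(1)}\log^2(1/\delta)
\]
copies of an unknown pure $n$-qubit state $\psi$, one at a time and in adaptively chosen stabilizer bases, and outputs a classical description of a pure state $\widehat\psi$. With probability at least $1-\delta$,
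\[
\TV\bigl(\mathcal T(\psi),\mathcal T(\widehat\psi)\bigr)\le\eps
\]
holds simultaneously for all invariant tests $\mathcal T$ on $t$ registers.
\end{theorem}

The surrogate is usually far from the input. For example, let $\psi\propto\phi_1+\phi_2+\chi$, where $\phi_1,\phi_2$ are random stabilizer states and $\chi$ is Haar random. The protocol finds $\phi_1$, $\phi_2$, and their amplitudes. It learns essentially nothing about $\chi$, and may replace it by another vector of the same norm that has small overlap with all stabilizer states.

The theorem applies to any invariant problem, even if the best known algorithm for it is not invariant.

\begin{corollary}[Invariant properties]
\label{cor:testing}
Let $\mathsf{YES}$ and $\mathsf{NO}$ be sets of pure $n$-qubit states, each closed under Clifford unitaries. If some measurement on $t$ copies distinguishes them with error at most $1/3$, then so do $2^{O(t)}n$ adaptive single-copy Clifford measurements.
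\end{corollary}

\begin{proof}
Average the accepting POVM element over conjugation by $C^{\otimes t}$. The result is an invariant test with error at most $1/3$. Apply Theorem~\ref{thm:main} with $\eps=\delta=1/10$, and accept if this test accepts $\widehat\psi$ with probability greater than $1/2$.
\end{proof}

We prove Theorem~\ref{thm:main} at the end of Section~\ref{sec:overlaps}, after establishing its two ingredients.

\section{Continuity of invariant measurements}

We begin by showing that an invariant test barely responds when the input moves in a direction of small $U^3$ norm. The movement itself may be large.

\begin{theorem}[Continuity]
\label{thm:continuity}
Let $\psi\ne\psi'$ be unit vectors, and let $h=(\psi'-\psi)/\|\psi'-\psi\|$. Every invariant test $\mathcal T$ on $t$ registers satisfies
\[
\TV\bigl(\mathcal T(\psi),\mathcal T(\psi')\bigr)\le\pi\,2^{t-1}P_4(h)^{1/8}.
\]
\end{theorem}

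\begin{proof}
Put $H=\ket h\bra h=d^{-1}\sum_a\ev a_hW_a$. The vectors $\psi$ and $\psi'$ have the same component orthogonal to $h$. Their components along $h$ therefore have equal modulus, and $\psi'=e^{i\theta_0H}\psi$ for some $|\theta_0|\le\pi$.

For $A\subseteq[t]$, let $W_a^{A}$ act as $W_a$ on each register in $A$ and as the identity elsewhere. For $|A|$ odd, define
\begin{equation}
H_A:=\frac1d\sum_a\ev a_hW_a^{A}.
\end{equation}
These operators are familiar from the quantum convolution of Ref.~\cite{BGJ23}. Each is an orthogonal projector. To see this, expand $H_A^2$. If $W_a$ and $W_b$ anticommute, the terms $(a,b)$ and $(b,a)$ cancel, since $|A|$ is odd. If they commute, then $W_aW_b=\pm W_{a+b}$, and $W_a^AW_b^A=\pm W_{a+b}^A$ with the same sign. The coefficients of $H_A^2$ are thus those of $H^2=H$, which gives $H_A^2=H_A$.

Let $\Psi=\psi_1\otimes\cdots\otimes\psi_t$ be any product of unit vectors, and let $|A|\ge3$. Keep three of the factors indexed by $A$, bound the others by one, and apply H\"older's inequality with four exponents equal to $4$. Since $P_4(\psi_i)\le1$, this gives
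\begin{equation}
\label{eq:HA}
\|H_A\Psi\|^2=\bra\Psi H_A\ket\Psi=\frac1d\sum_a\ev a_h\prod_{i\in A}\ev a_{\psi_i}\le P_4(h)^{1/4}.
\end{equation}
The same bound holds for $A=\{i\}$ when $\psi_i$ is a stabilizer state, because then $\|H_A\Psi\|=|\ip h{\psi_i}|\le P_4(h)^{1/8}$ by Eq.~\eqref{eq:inverse}.

Now consider
\begin{equation}
\label{eq:K}
K:=\frac1d\sum_a\ev a_h\,\frac{(\id+iW_a)^{\otimes t}-(\id-iW_a)^{\otimes t}}{2i}
=\sum_{|A|\text{ odd}}(-1)^{(|A|-1)/2}H_A .
\end{equation}
The second expression follows by expanding the tensor powers. Each $(\id\pm iW_a)/\sqrt2$ is a Clifford unitary, so the first expression shows that $K$ commutes with every POVM element of $\mathcal T$.

Let $K_1$ be the sum of $H_{\{i\}}$ over the registers that hold the input. Let $\Psi_\theta$ be the product state on which the test acts when its input is $e^{i\theta H}\psi$, so that $\Psi_\theta=e^{i\theta K_1}\Psi_0$. The operator $K-K_1$ is a signed sum of at most $2^{t-1}$ projectors $H_A$, and each of them obeys the bound in Eq.~\eqref{eq:HA}. Hence
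\begin{equation}
\|(K-K_1)\Psi_\theta\|\le2^{t-1}P_4(h)^{1/8}\qquad\text{for all }\theta .
\end{equation}
Fix a set of outcomes, let $E$ be the sum of its POVM elements, and put $E'=E-\id/2$. Then $\|E'\|\le1/2$ and $[E',K]=0$, so
\begin{equation}
\left|\frac{d}{d\theta}\bra{\Psi_\theta}E\ket{\Psi_\theta}\right|
=\bigl|\bra{\Psi_\theta}[E',K_1]\ket{\Psi_\theta}\bigr|
=\bigl|\bra{\Psi_\theta}[E',K-K_1]\ket{\Psi_\theta}\bigr|
\le2^{t-1}P_4(h)^{1/8}.
\end{equation}
Integrating from $0$ to $\theta_0$ proves the theorem.
\end{proof}

Comparing a state with a Haar-random one gives the design bound. This corollary does not use the inverse theorem.

\begin{corollary}[Clifford orbits as designs]
\label{cor:design}
For every pure state $\psi$ and every $t\ge1$,
\[
\frac12\left\|\E_C\bigl(C\ket\psi\bra\psi C^\dagger\bigr)^{\otimes t}-\E_{\chi}\bigl(\ket\chi\bra\chi\bigr)^{\otimes t}\right\|_1\le2^{\,t+2-M_2(\psi)/8},
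\]
where $C$ is a uniformly random Clifford unitary and $\chi$ is Haar random.
\end{corollary}

\begin{proof}
Both averages commute with every $C^{\otimes t}$, so an invariant test distinguishes them optimally. For each $\chi$, choose its phase so that $\ip\psi\chi\le0$. Then $\|\chi-\psi\|\ge\sqrt2$, and the triangle inequality gives
$P_4(h)^{1/8}\le\bigl(P_4(\psi)^{1/8}+P_4(\chi)^{1/8}\bigr)/\sqrt2$ for $h=(\chi-\psi)/\|\chi-\psi\|$.
For $a\neq0$, the Haar average of $\ev a_\chi^4$ is $3/((d+1)(d+3))$, so $\E P_4(\chi)=4/(d+3)\le4P_4(\psi)$. Average Theorem~\ref{thm:continuity} over $\chi$, use Jensen's inequality, and note that $\pi(1+4^{1/8})/(2\sqrt2)<4$.
\end{proof}

\section{Locating stabilizer components}

We next show how to find a basis close to any stabilizer state that has noticeable fidelity with the input. The input may be mixed in this section, and we write $\ev a=\ev a_\rho$.

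\begin{theorem}[Locating a component]
\label{thm:locate}
Let $\rho$ be an $n$-qubit state and $0<\tau\le1/2$. Algorithm~\ref{alg:locate} measures $O(n/\tau^{15})$ copies, one at a time in stabilizer bases, and outputs a list of $O(\tau^{-6})$ Lagrangians. For each fixed stabilizer state $\phi$ with $\bra\phi\rho\ket\phi\ge\tau$, with probability at least $1/2$ the list contains an $M$ with $\dist(M,L_\phi)=O(\log(1/\tau))$.
\end{theorem}

The algorithm uses two subroutines. The first samples Pauli labels so that every label with a large expectation value has a fair chance of appearing.

\begin{lemma}[Sampling Pauli labels]
\label{lem:sample}
Using $O(n/\tau^2)$ copies of $\rho$, all measured in one stabilizer basis, one can draw a random label such that every $a$ with $|\ev a|\ge\tau/2$ is drawn with probability at least $\tau^2/(200d)$.
\end{lemma}

\begin{proof}
With probability $1/2$, output $0$. Otherwise, choose a uniformly random Lagrangian $M$ and measure $O(n/\tau^2)$ copies in that basis. By Hoeffding's inequality and a union bound, with probability at least $1/2$ this estimates all $\ev b$ with $b\in M$ to within $\tau/8$. Output a uniformly random nonzero $b\in M$ whose estimate has modulus at least $3\tau/8$, or $0$ if there is none.

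Fix $a\ne0$ with $|\ev a|\ge\tau/2$. It lies in $M$ with probability $1/(d+1)\ge2/(3d)$. Given this event, $M/\operatorname{span}(a)$ is a uniform Lagrangian on $n-1$ qubits, so each $b\notin\{0,a\}$ lies in $M$ with probability at most $2/d$. At most $16d/\tau^2$ labels satisfy $|\ev b|\ge\tau/4$. The conditional expectation of the number of such nonzero labels in $M$ is therefore at most $1+32/\tau^2\le33/\tau^2$. When the estimates are accurate, $a$ is a candidate and every candidate is such a label. By Jensen's inequality, $a$ is drawn with probability at least $\frac12\cdot\frac2{3d}\cdot\frac12\cdot\frac{\tau^2}{33}\ge\frac{\tau^2}{200d}$.
\end{proof}

The second subroutine is the feedback step of Ref.~\cite{BEGMS26}, written without coordinates. Measure two copies separately in the current basis $M$. Let $M_0\le M$ be the subspace of labels on which the two outcomes have the same eigenvalue. If $M_0=M$, keep $M$. Otherwise $M_0$ has dimension $n-1$ and lies in exactly two other Lagrangians; replace $M$ by one of them, chosen uniformly. We call this an \emph{update}. The next lemma combines the tolerant and low-nullity analyses of that work.

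\begin{lemma}[Feedback near a code]
\label{lem:feedback}
Let $r\ge0$ and $q=2^{-r-2}$. Suppose that a state $\sigma$ has weight at least $1-(q/16)^2$ on a code of an isotropic subspace $G$ with $\dim G\ge n-r$. From any initial Lagrangian, $T=\lceil4(n+1)/q\rceil$ updates on copies of $\sigma$ give $\dim(M\cap G)\ge\dim G-4$ with probability at least $15/16$.
\end{lemma}

\begin{proof}
Let $D=\dim G-\dim(M\cap G)$. An update changes $D$ by at most one, since the old and new Lagrangians share a hyperplane.

First suppose that the state is supported on the code. Then any two outcomes agree on $M\cap G$, so $M\cap G\subseteq M_0$ and $D$ cannot increase. Identify the outcomes with linear functionals on $M$. They lie in a coset of size $2^{n-\dim(M\cap G)}$. For $b\in G$, conjugation by $W_b$ fixes the state and shifts the outcome by the functional $[b,\cdot]$. These shifts form a group of size $2^D$, which has at most $2^{n-\dim G}\le2^r$ orbits on the coset. Two outcomes thus lie in the same orbit with probability at least $2^{-r}$, and their difference is then a uniformly random shift.

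If $D\ge1$, this shift is nonzero with probability at least $1/2$. In that case $M_0=M\cap b^\perp$ for some $b\in G\setminus M$. One of the two new Lagrangians is $M_0+\operatorname{span}(b)$, which contains both $M\cap G$ and $b$. Hence $D$ decreases with probability at least $q$.

The actual state $\sigma$ is within trace distance $q/16$ of its normalized projection onto the code. The probabilities in one update therefore change by at most $q/8$. So $D$ increases with probability at most $q/8$, and decreases with probability at least $7q/8$ when $D\ge1$. Writing $D'$ for the new value, we obtain in both cases $D=0$ and $D\ge1$
\begin{equation}
\E\bigl[2^{D'}\mid M\bigr]\le\Bigl(1-\frac q4\Bigr)2^D+\frac{3q}8 .
\end{equation}
After $T$ updates, $\E[2^D]\le2^ne^{-(n+1)}+3/2\le2$. Markov's inequality gives $\Pr[D\ge5]\le1/16$.
\end{proof}

We now fix the parameters of the algorithm:
\begin{equation}
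\label{eq:parameters}
\gamma=\frac{\tau^3}{400},\qquad
\ell=\Bigl\lceil\log\frac{3072}{\tau\gamma^2}\Bigr\rceil,\qquad
r=\ell+\Bigl\lceil\log\frac8\tau\Bigr\rceil,\qquad
q=2^{-r-2},\qquad
\zeta=\frac\tau2\Bigl(\frac q{16}\Bigr)^2 .
\end{equation}
Let $m$ be the least integer for which $k:=\gamma^3m/256$ is at least $(\ell+1)\log(1/\zeta)+7$, and let $T$ be as in Lemma~\ref{lem:feedback}. Then $m=O(\tau^{-9}\log^2(1/\tau))$ and $2^r=O(\tau^{-8})$. For a set $F$ of indices whose labels $a_i$ commute, and signs $s\in\{\pm1\}^F$, write
\begin{equation}
\Pi_{F,s}:=\prod_{i\in F}\frac{\id+s_iW_{a_i}}2 .
\end{equation}

\begin{algorithm}[t]
\caption{Locating stabilizer components}
\label{alg:locate}
\KwInput{Independent copies of $\rho$ and a threshold $\tau$.}
Draw labels $a_1,\ldots,a_m$ independently using Lemma~\ref{lem:sample}\;
\While{some set of at least $\gamma m/4$ indices, outside all earlier blocks, has pairwise commuting labels}{
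Declare this set a \emph{block}\;
}
\For{each block $X$}{
Measure $O(m/\tau^2)$ copies in a basis containing the labels of $X$, and estimate $\tr(\Pi_{F,s}\rho)$ for all $F\subseteq X$ and all $s$\;
\While{some $F\subseteq X$ of size at least $\gamma^2m/32$, disjoint from all earlier filters, has an $s$ with estimate at least $3\tau/4$}{
Declare $(F,s)$ a \emph{filter}\;
}
}
\For{each filter $(F,s)$}{
Choose a Lagrangian $M$ containing the labels of $F$\;
Perform $T$ updates on $M$, discarding every outcome whose signs on $F$ differ from $s$\;
Abandon this filter if it would use more than $64T/\tau$ copies; otherwise add the final $M$ to the list\;
}
\Return{the list}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:locate}]
Fix $\phi$, and write $L=L_\phi$ and $B=\{a\in L:|\ev a|\ge\tau/2\}$. The fidelity is an average of $\pm\ev a$ over $L$, so $|B|\ge\tau d/2$. By Lemma~\ref{lem:sample}, each element of $B$ is drawn with probability at least $\gamma/|B|$. We may therefore regard each index as \emph{planted} with probability $\gamma$, independently, in which case its label is uniform on $B$. The algorithm does not know which indices are planted.

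\emph{Some filter contains many planted indices.}
With probability at least $0.99$, there are at least $\gamma m/2$ planted indices. There are at most $3^m$ pairs $(F,s)$, so with probability at least $0.99$ all estimates of $\tr(\Pi_{F,s}\rho)$ are accurate to within $\tau/4$. Assume both events.

Planted labels commute, so fewer than $\gamma m/4$ planted indices remain outside the blocks. Any set of planted indices, with the signs of $\phi$, defines a projector of weight at least $\tau$. Hence each block has fewer than $\gamma^2m/32$ planted indices outside its filters. As there are at most $4/\gamma$ blocks, the filters contain at least
\[
\frac{\gamma m}2-\frac{\gamma m}4-\frac4\gamma\cdot\frac{\gamma^2m}{32}=\frac{\gamma m}8
\]
planted indices. There are at most $32/\gamma^2$ filters, so one of them contains at least $k$. Call it $(F,s)$, and put $\Pi=\Pi_{F,s}$ and $w=\tr(\Pi\rho)\ge\tau/2$.

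\emph{The planted part of the filter selects a small code.}
The filter was chosen after the labels were drawn, so we need a statement that holds for all sets of $k$ planted indices at once. Index the basis $L$ by linear functionals $x$ on $L$, so that the eigenvalue of $W_a$ on $\ket x$ is $(-1)^{x(a)}$ times its eigenvalue on $\phi$. Let $p(x)=\bra x\rho\ket x$.

Call a tuple $(x_0,\ldots,x_\ell)$ \emph{bad} if it is affinely independent and $x_0(a_i)=\cdots=x_\ell(a_i)$ for at least $k$ planted indices $i$. A fixed affinely independent tuple agrees on exactly $d2^{-\ell}$ elements of $L$. The number of planted indices on which it agrees is therefore binomial, with mean at most
\[
m\gamma\cdot\frac{d2^{-\ell}}{|B|}\le\frac{m\gamma2^{1-\ell}}\tau\le\frac k6 .
\]
By the Chernoff bound, the tuple is bad with probability at most $2^{-k}$. Markov's inequality now shows that, with probability at least $0.99$ over the labels,
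\begin{equation}
\label{eq:bad}
p^{\otimes(\ell+1)}(\text{bad tuples})\le100\cdot2^{-k}\le\zeta^{\ell+1}.
\end{equation}
Assume this event as well.

Let $Y$ be the set of $x$ for which $W_{a_i}\ket x=s_i\ket x$ at every planted $i\in F$. Every affinely independent tuple from $Y$ is bad. We claim that some affine subspace $V$ of dimension less than $\ell$ satisfies
\begin{equation}
\label{eq:leak}
p(Y\setminus V)\le\zeta .
\end{equation}
Otherwise we could choose $x_0,\ldots,x_\ell\in Y$ in turn, each outside the affine span of its predecessors, with more than $\zeta$ of probability available at every step. This would contradict Eq.~\eqref{eq:bad}.

Let $Q$ and $\Pi_Y$ project onto the spans of the basis vectors in $V$ and $Y$. The range of $Q$ is a code of a subspace $L'\le L$ with $\dim L'>n-\ell$. Since $\Pi=\Pi\Pi_Y$, Eq.~\eqref{eq:leak} gives
\begin{equation}
\label{eq:split}
\Pi\rho^{1/2}=\Pi Q\Pi_Y\rho^{1/2}+\Delta,
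\qquad\|\Delta\|_2^2\le\zeta,
\end{equation}
where $\Delta=\Pi(\id-Q)\Pi_Y\rho^{1/2}$ and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

\emph{The rest of the filter destroys little of this code.}
Let $S$ be the span of all the labels of $F$, planted or not. Put $G=L'\cap S^\perp$ and $j=\dim L'-\dim G$. The number $j$ is the rank of the symplectic pairing between $L'$ and $S$, so a fraction $2^{-j}$ of $S$ commutes with all of $L'$. For every other $a\in S$ we have $QW_aQ=0$. Because $\Pi=|S|^{-1}\sum_{a\in S}\pm W_a$, it follows that $\|\Pi Q\|^2=\|Q\Pi Q\|\le2^{-j}$. Taking norms in Eq.~\eqref{eq:split} yields $\sqrt w\le2^{-j/2}+\sqrt\zeta$. With $w\ge\tau/2$ and $\zeta\le\tau/8$, this gives $2^j\le8/\tau$, and hence $\dim G\ge n-r$.

Let $Q'$ project onto the code of $G$ that contains the range of $Q$. It commutes with $\Pi$, so $(\id-Q')\Pi Q=0$. By Eq.~\eqref{eq:split}, the filtered state $\sigma=\Pi\rho\Pi/w$ satisfies
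\begin{equation}
\tr\bigl((\id-Q')\sigma\bigr)\le\frac\zeta w\le\Bigl(\frac q{16}\Bigr)^2 .
\end{equation}

\emph{Feedback finds the code.}
As long as $S\subseteq M$, the outcomes that the algorithm keeps are distributed as measurements of $\sigma$ in the basis $M$. These outcomes agree on $S$, so every update preserves the inclusion $S\subseteq M$. Lemma~\ref{lem:feedback} therefore applies. Since $G\subseteq L$, with probability at least $15/16$ the final Lagrangian satisfies $\dist(M,L)\le r+4$. Obtaining $2T$ kept outcomes takes at most $4T/\tau$ copies in expectation, so the filter is abandoned with probability at most $1/16$. The total failure probability is at most $0.03+1/8<1/2$.

It remains to count copies. Drawing the labels uses $O(mn/\tau^2)$, the blocks use $O(m/(\gamma\tau^2))$, and the filters use $O(T/(\gamma^2\tau))$. Each of these is $O(n/\tau^{15})$.
\end{proof}

\section{Learning all stabilizer overlaps}
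\label{sec:overlaps}

Once we have a basis close to every large component, the number of further copies needed does not depend on $n$. We estimate off-diagonal matrix elements as well as fidelities, because Theorem~\ref{thm:continuity} needs the relative phases of the components.

\begin{theorem}[All stabilizer matrix elements]
\label{thm:overlaps}
Let $\rho$ be an $n$-qubit state, possibly mixed, and let $0<\eps,\delta\le1/2$. From $n\poly(1/\eps)\log^2(1/\delta)$ adaptive single-copy measurements in stabilizer bases, one can estimate $\bra\phi\rho\ket{\phi'}$ to within $\eps$ for all pairs of stabilizer states simultaneously, with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Set $\tau=\eps^2/16$, and call a stabilizer state \emph{heavy} if its fidelity with $\rho$ is at least $\tau$. Take a maximal family $\phi_1,\ldots,\phi_g$ of heavy states with $|\ip{\phi_i}{\phi_j}|<\tau/2$ for $i\ne j$. Gershgorin's theorem for their Gram matrix gives $g\tau\le1+(g-1)\tau/2$, so $g\le2/\tau$. By maximality, every heavy $\phi$ has $|\ip\phi{\phi_i}|\ge\tau/2$ for some $i$, and then $\dist(L_\phi,L_{\phi_i})\le2\log(2/\tau)$.

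Run Algorithm~\ref{alg:locate} independently $\lceil\log(6/(\tau\delta))\rceil$ times and merge the lists. Except with probability $\delta/3$, each $\phi_i$ is located in some run. Every heavy state then has its Lagrangian within distance
\[
R:=r+4+\lceil2\log(2/\tau)\rceil=O(\log(1/\tau))
\]
of a listed one. Let $J$ be an upper bound on the length of the list, with $J=\poly(1/\tau)\log(1/\delta)$, and put $\eta=\tau2^{-R}$.

For each listed $M$, measure $\lceil\eta^{-1}\ln(3J/(\eta\delta))\rceil$ copies in the basis $M$, and let $\mathcal U_M$ be the set of observed basis vectors. Except with probability $\delta/3$, every $\mathcal U_M$ contains all outcomes of probability at least $\eta$. Finally, use classical shadows to estimate $\bra u\rho\ket{u'}$ to within $\eps2^{-R-1}$ for all $u,u'\in\bigcup_M\mathcal U_M$, with failure probability $\delta/3$. These two steps use $\poly(1/\eps)\log^2(1/\delta)$ copies.

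Assume that all three steps succeed. For any stabilizer state $\phi$, define a vector $\widetilde\phi$ as follows. If a listed $M$ lies within distance $R$ of $L_\phi$, take the first such $M$ and let $\widetilde\phi$ be the projection of $\phi$ onto the span of $\mathcal U_M$. Otherwise let $\widetilde\phi=0$. In both cases,
\begin{equation}
\label{eq:truncate}
\|\rho^{1/2}(\phi-\widetilde\phi)\|\le\sqrt\tau .
\end{equation}
In the first case, the amplitudes of $\phi$ in the basis $M$ have $\ell_1$ norm at most $2^{R/2}$, and each omitted basis vector $u$ has $\|\rho^{1/2}u\|\le\sqrt\eta$. In the second case, $\phi$ is not heavy.

Equation~\eqref{eq:truncate} and Cauchy--Schwarz give $|\bra\phi\rho\ket{\phi'}-\bra{\widetilde\phi}\rho\ket{\widetilde\phi'}|\le2\sqrt\tau=\eps/2$. Moreover, $\bra{\widetilde\phi}\rho\ket{\widetilde\phi'}$ is a known linear combination of the estimated quantities, with coefficients of $\ell_1$ norm at most $2^R$. Substituting the estimates adds an error of at most $\eps/2$.
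\end{proof}

We can now combine the two ingredients.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $0<\xi\le1/2$ be chosen below. Apply Theorem~\ref{thm:overlaps} to $\rho=\ket\psi\bra\psi$ with accuracy $\xi/4$. Search a sufficiently fine net of unit vectors for a $\widehat\psi$ whose matrix elements match all the estimates to within $\xi/2$. When the estimates are accurate, such a vector exists, and any such vector satisfies
\begin{equation}
\label{eq:cut}
\bigl|\ip\phi\psi\ip\psi{\phi'}-\ip\phi{\widehat\psi}\ip{\widehat\psi}{\phi'}\bigr|\le\xi
\end{equation}
for all stabilizer states $\phi,\phi'$.

We first turn this into a statement about vectors. Let $\alpha=\snorm\psi$ be attained at $\phi_0$. Choose the global phases so that $\ip{\phi_0}\psi=\alpha$ and $\widehat\alpha:=\ip{\phi_0}{\widehat\psi}\ge0$. Equation~\eqref{eq:cut} gives $\snorm{\widehat\psi}^2\le\alpha^2+\xi$ and $|\alpha-\widehat\alpha|\le\xi/\alpha$. If $\alpha^2\le\xi$, the triangle inequality gives $\snorm{\psi-\widehat\psi}\le(1+\sqrt2)\sqrt\xi$. If $\alpha^2>\xi$, then for every stabilizer state $\phi$,
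\begin{equation}
\alpha\,|\ip\phi{\psi-\widehat\psi}|
\le\bigl|\alpha\ip\phi\psi-\widehat\alpha\ip\phi{\widehat\psi}\bigr|+|\alpha-\widehat\alpha|\,|\ip\phi{\widehat\psi}|
\le(1+\sqrt2)\xi .
\end{equation}
In either case, $\snorm{\psi-\widehat\psi}\le\nu:=3\sqrt\xi$.

If $\|\psi-\widehat\psi\|\le\sqrt\nu$, any test on $t$ registers distinguishes the two states with advantage at most $t\sqrt\nu$. Otherwise their normalized difference $h$ has $\snorm h\le\sqrt\nu$. Theorem~\ref{thm:continuity} and Eq.~\eqref{eq:inverse} then give
\begin{equation}
\TV\bigl(\mathcal T(\psi),\mathcal T(\widehat\psi)\bigr)\le2^{t+1}c_0\,\nu^{\kappa/2}
\end{equation}
for every invariant test on $t$ registers. Both bounds are at most $\eps$ if $\xi=(\eps/2^t)^{c}$ for a large enough universal constant $c$. The number of copies follows from Theorem~\ref{thm:overlaps}.
\end{proof}

\section{Lower bounds}

We finally show that the main features of Theorem~\ref{thm:main} are unavoidable. The lower bounds allow arbitrary POVMs on each copy. Parts (a), (c), and (d) are short reductions to known results.

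\begin{theorem}[Limits of simulation]
\label{thm:lower}
Consider a single-copy protocol that, with probability at least $0.99$, predicts the outcome distributions of all invariant tests on $t$ registers to total variation distance $0.01$. The input is pure except in (d).
\begin{enumerate}[(a)]
\item For $t\ge2$, it needs $\Omega(n)$ copies. For $t\ge6$, this holds already for one test without references.
\item If $r=\min\{n,\lfloor t/24\rfloor\}$ is sufficiently large, it needs $\Omega(2^{r/2})$ copies, already for one test without references.
\item If it is non-adaptive and $t\ge2$, it needs $\Omega(n^2)$ copies.
\item If it must handle mixed inputs and $t\ge2$, it needs $\Omega(2^{n/2})$ copies.
\end{enumerate}
\end{theorem}

\begin{proof}
The swap test is invariant. Swap tests against all references give every stabilizer fidelity to within $0.02$, which identifies a stabilizer input. This takes $\Omega(n)$ copies by Holevo's bound, and $\Omega(n^2)$ non-adaptive single copies by Ref.~\cite{ABDY23}. This proves (c) and the first claim in (a).

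The six-copy test of Ref.~\cite{GNW21} is invariant. It accepts stabilizer states with certainty, and accepts states of stabilizer fidelity at most $4/5$ with probability at most $0.95$. Predicting it therefore solves stabilizer testing, which takes $\Omega(n)$ single copies~\cite[Theorem~1.1]{AS26}. For (d), a swap test on two copies separates a Haar-random pure state from the maximally mixed state, which takes $\Omega(2^{n/2})$ single copies~\cite{CCHL21}.

For (b), we use Bell difference sampling~\cite{GNW21}. It measures four copies with the POVM elements $d^{-2}\sum_b(-1)^{[a,b]}W_b^{\otimes4}$, and its outcome $a$ satisfies
\begin{equation}
\label{eq:bell}
\Pr\bigl[[a,b]=0\bigr]=\frac{1+\ev b^4}2\qquad\text{for every }b .
\end{equation}
Draw $6r$ outcomes, and accept if the matrix $([a_i,a_j])_{i,j}$ has rank $2r$ over $\F$. A Clifford unitary permutes the POVM elements by a symplectic map, so this test is invariant. It uses $24r\le t$ copies.

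Take inputs $\chi\otimes\ket0^{\otimes(n-r)}$. By Eq.~\eqref{eq:bell}, the outcomes are $Z$-type on the last $n-r$ qubits. The test thus accepts exactly when their restrictions to the first $r$ qubits span $\F^{2r}$. Let $D=2^r$ and compare two ensembles.

In the first, $\chi$ is Haar random. With probability $1-o(1)$, all nonzero labels have $\ev b_\chi^4\le1/2$. A union bound over hyperplanes then shows that the test rejects with probability at most $4^r(3/4)^{6r}=o(1)$. In the second, $b\ne0$ is a uniformly random $r$-qubit label and $\chi$ is Haar random in the $+1$ eigenspace of $W_b$. Then all restrictions lie in $b^\perp$, and the test always rejects. The protocol must therefore distinguish the ensembles.

For any adaptive single-copy protocol on $N$ copies, replacing a Haar-random state in a $D'$-dimensional space by the maximally mixed state on that space changes the transcript by at most $N^2/D'$ in total variation distance~\cite{CCHL21}. At a cost of $O(N^2/D)$, we may thus replace the two ensembles by $\id/D$ and by $(\id+W_b)/D$ with $b$ random.

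We may assume that the POVMs have rank one. For every unit vector $v$, Cauchy--Schwarz gives $\E_b|\bra vW_b\ket v|\le(D+1)^{-1/2}$. Replace $\id/D$ by $(\id+W_b)/D$ one copy at a time, starting from the last. At each replacement the preceding transcript is independent of $b$, so the total variation distance increases by at most $(D+1)^{-1/2}$ on average. The two ensembles are therefore at distance $O(N^2/D+N/\sqrt D)$, which forces $N=\Omega(\sqrt D)$.
\end{proof}

Part (c) is tight for fixed $t$ and accuracy. Indeed, classical shadows estimate all $2^{O(n^2)}$ stabilizer matrix elements non-adaptively from $O(n^2)$ copies, and they can replace Theorem~\ref{thm:overlaps} in the proof of Theorem~\ref{thm:main}.

\section{Conclusions and open questions}

On pure states, one sequence of adaptive single-copy Clifford measurements predicts all Clifford-invariant measurements on a fixed number of copies, using a number of copies linear in $n$. The linear sample complexity found earlier for stabilizer learning and testing is thus shared by every task of this kind. The reason is that an invariant measurement sees a pure state only through its stabilizer overlaps, and feedback learns these overlaps with $O(n)$ copies.

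Several questions remain.

\begin{itemize}
\item \emph{Running time.}
Lemma~\ref{lem:sample} searches for large Fourier coefficients of a distribution given random samples, a problem that includes learning parities with noise. Our construction of $\widehat\psi$ is also by exhaustive search. In particular, Theorem~\ref{thm:overlaps} does not settle whether agnostic stabilizer learning is possible in polynomial time from single copies, as asked in Ref.~\cite{BEGMS26}. Is there an invariant measurement for which quantum memory gives a superpolynomial advantage in time, although it cannot give one in copies?

\item \emph{The joint dependence on $n$ and $t$.}
For $t\le n$ and constant accuracy, our upper bound is $n2^{O(t)}$ and our lower bound is $\Omega(n)+2^{\Omega(t)}$. Do $n\poly(t)+2^{O(t)}$ copies suffice? Our exponents in $1/\eps$ are also unlikely to be optimal.

\item \emph{Tests without references.}
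The lower bound for non-adaptive protocols uses reference states. Can all invariant tests without references be predicted from $O(n)$ non-adaptive copies, as is the case for stabilizer testing~\cite{HH25}?

\item \emph{Other symmetries.}
Equation~\eqref{eq:K} writes a one-body generator, up to small corrections, as a combination of tensor powers of group elements. Which other groups admit such an identity, and which families of states then play the role of the stabilizer states?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{GNW21} D. Gross, S. Nezami, and M. Walter, Schur--Weyl duality for the Clifford group with applications: Property testing, a robust Hudson theorem, and de Finetti representations, Commun. Math. Phys. \textbf{385}, 1325 (2021).

\bibitem{GIKL24} S. Grewal, V. Iyer, W. Kretschmer, and D. Liang, Improved stabilizer estimation via Bell difference sampling, in Proc. STOC (2024).

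\bibitem{AD24} S. Arunachalam and A. Dutt, Towards tolerant testing stabilizer states, arXiv:2408.06289.

\bibitem{BvDH25} Z. Bao, P. van Dordrecht, and J. Helsen, Tolerant testing of stabilizer states with a polynomial gap via a generalized uncertainty relation, arXiv:2410.21811.

\bibitem{LOH22} L. Leone, S. F. E. Oliviero, and A. Hamma, Stabilizer R\'enyi entropy, Phys. Rev. Lett. \textbf{128}, 050402 (2022).

\bibitem{HLK24} T. Haug, S. Lee, and M. S. Kim, Efficient quantum algorithms for stabilizer entropies, Phys. Rev. Lett. \textbf{132}, 240602 (2024).

\bibitem{BL25} L. Bittel and L. Leone, Operational interpretation of the stabilizer entropy, arXiv:2507.22883.

\bibitem{BELMO25} L. Bittel, J. Eisert, L. Leone, A. A. Mele, and S. F. E. Oliviero, A complete theory of the Clifford commutant, arXiv:2504.12263.

\bibitem{CCHL21} S. Chen, J. Cotler, H.-Y. Huang, and J. Li, Exponential separations between learning with and without quantum memory, in Proc. FOCS (2021), arXiv:2111.05881.

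\bibitem{HH25} M. Hinsche and J. Helsen, Single-copy stabilizer testing, in Proc. STOC (2025), arXiv:2410.07986.

\bibitem{AS26} S. Arunachalam and L. Schatzki, Optimal stabilizer testing and learning with limited quantum memory, arXiv:2607.02444.

\bibitem{CLL24} N.-H. Chia, C.-Y. Lai, and H.-H. Lin, Efficient learning of $t$-doped stabilizer states with single-copy measurements, Quantum \textbf{8}, 1250 (2024).

\bibitem{GIKL25} S. Grewal, V. Iyer, W. Kretschmer, and D. Liang, Efficient learning of quantum states prepared with few non-Clifford gates, arXiv:2305.13409.

\bibitem{BEGMS26} L. Bittel, J. Eisert, W. Gong, A. A. Mele, and L. Schatzki, Adaptivity is all you need: Optimal stabilizer learning using just single-copy measurements, arXiv:2610.02031.

\bibitem{Mon17} A. Montanaro, Learning stabilizer states by Bell sampling, arXiv:1707.04012.

\bibitem{ABDY23} S. Arunachalam, S. Bravyi, A. Dutt, and T. J. Yoder, Optimal algorithms for learning quantum phase states, in Proc. TQC (2023), arXiv:2208.07851.

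\bibitem{ABD24} S. Arunachalam, S. Bravyi, and A. Dutt, A note on polynomial-time tolerant testing stabilizer states, arXiv:2410.22220.

\bibitem{MT24} S. Mehraban and M. Tahmasbi, Improved bounds for testing low stabilizer complexity states, arXiv:2410.24202.

\bibitem{HKP20} H.-Y. Huang, R. Kueng, and J. Preskill, Predicting many properties of a quantum system from very few measurements, Nat. Phys. \textbf{16}, 1050 (2020).

\bibitem{UD26} Unitary designs with optimal non-Clifford resources and depth, arXiv:2612.37065.

\bibitem{CGYZ25} S. Chen, W. Gong, Q. Ye, and Z. Zhang, Stabilizer bootstrapping: A recipe for efficient agnostic tomography and magic estimation, in Proc. STOC (2025), arXiv:2408.06967.

\bibitem{ADGG26} S. Arunachalam, A. Dutt, S. Grewal, and A. Gupte, Marton's conjecture in polynomial time, arXiv:2609.20771.

\bibitem{FK99} A. Frieze and R. Kannan, Quick approximation to matrices and applications, Combinatorica \textbf{19}, 175 (1999).

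\bibitem{Gow01} W. T. Gowers, A new proof of Szemer\'edi's theorem, Geom. Funct. Anal. \textbf{11}, 465 (2001).

\bibitem{GGMT25} W. T. Gowers, B. Green, F. Manners, and T. Tao, On a conjecture of Marton, Ann. of Math. (2025), arXiv:2311.05762.

\bibitem{BGJ23} K. Bu, W. Gu, and A. Jaffe, Stabilizer testing and magic entropy via quantum Fourier analysis, arXiv:2306.09292.

\end{thebibliography}

\end{document}
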